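\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tm}{t_{\mathrm{mix}}}

\begin{document}

\title{The Fair Riff-Shuffle Has Cutoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A riff-shuffle cuts a deck of $n=2m$ cards in half and merges the halves by tossing a coin
until one of them is used up. We show that, for a fair coin, $\frac32\log_2n+O(\log\log n)$
riff-shuffles are necessary and sufficient to mix the deck in total variation. If the coin
selects the upper half with probability $p=\frac12+x\sqrt{(\log\log n)/n}$, then this cutoff
persists for $x<1/\sqrt2$, whereas $O(\log n)$ shuffles do not suffice for $x>1/\sqrt2$.
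For fixed $p$, the mixing time is of order $\log n$ if $p<\frac12$, and exponential in $n$
if $p>\frac12$.
\end{abstract}

\vskip 1cm

A riff-shuffle of $n=2m$ cards with parameter $0<p<1$ is encoded by a random word
$w\in\{0,1\}^n$ with $m$ letters of each kind and law
\begin{equation}\label{law}
  \PP(w)=(pq)^m p_c^{-R},\qquad p_0=p,\quad p_1=q=1-p,
\end{equation}
where $c$ is the last letter of $w$ and $R$ is the length of its final run. The deck is cut
in half, and a new deck is built from the top down. Each card is the next one of the upper
half (letter~$0$) with probability $p$, or of the lower half (letter~$1$) with probability $q$.
When one half is used up, the $R$ remaining cards go to the bottom. This is the experiment of
Uppuluri and Blot~\cite{UpBl}. The number $m-R$ has the riff-shuffle distribution, which
Gerhold~\cite{Ge} proved to be unimodal. Here we determine how well the procedure shuffles.

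Let $d(k)$ be the total variation distance from uniformity after $k$ shuffles, and let
$\tm(\varepsilon)=\min\{k:d(k)\leq\varepsilon\}$. There is cutoff if the leading term of
$\tm(\varepsilon)$, as $n\to\infty$, is the same for all $0<\varepsilon<1$.
Bayer and Diaconis~\cite{BaDi} proved cutoff at $\frac32\log_2n$ for the
Gilbert--Shannon--Reeds (GSR) shuffle, which has a binomial cut and a uniformly random
interleaving. Lalley~\cite{La} and Sellke~\cite{Se} treated biased cuts. Sellke, Shi, and
Wang~\cite{SeShWa} proved cutoff for general cuts, including exact halves, and single out
non-uniform interleavings as the main remaining challenge. For these, there are bounds
$O(\log^4n)$ for Markovian interleavings~\cite{JoMo} and for the Thorp shuffle~\cite{Mo}; a
recent preprint~\cite{Op} gives the order $\log n$ for the latter when $n$ is a power of two.
We know of no earlier bound for the riff-shuffle. Even for $p=\frac12$ its interleaving is
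asymptotically singular to the uniform one, since $R$ is of order $\sqrt n$ instead of order
one. Our main result (Theorem~\ref{main}) is that nevertheless
\[
  \tm(\varepsilon)=\tfrac32\log_2n+O(\log\log n)\qquad\text{for } p=\tfrac12 .
\]
The same theorem locates the bias towards the upper half at which this cutoff breaks down.
For fixed $p\neq\frac12$ we find the order of the mixing time, up to a polynomial factor when
it is exponential (Theorem~\ref{biased}), but we do not decide whether there is cutoff.

The known cutoff proofs use that uniform interleavings treat all cards alike, which fails here.
Instead, we give the cards real labels and show that the label of one card is almost uniform,
given the labels of the others and the final order. The Efron--Stein inequality, applied to the
square root of the joint density, then adds up the \emph{squares} of the $n$ errors.

\medskip

Inverting the shuffle does not change $d(k)$, so we work with inverse shuffles: the card in
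position $i$ receives the letter $w_i$, and the cards with letter $0$ move to the top,
relative orders being preserved. Give the cards $a=1,\dots,n$ independent uniform labels
$y(a)\in[0,1)$, and start with the deck sorted by increasing label. In step $t$, each card
tosses a coin $\xi_t(a)$, which shows $1$ with probability $q$. The coins are read from the
top until one value has appeared $m$ times. The cards read so far receive the letter
$b_t(a)=\xi_t(a)$, and the remaining $R_t$ cards receive the other value $c_t$. The resulting
words are independent of each other and of the labels, and have law~\eqref{law}. After $t$
steps the deck is sorted by the \emph{keys}
\[
  z_t(a)=\tfrac12\bigl(b_t(a)+z_{t-1}(a)\bigr),\qquad z_0(a)=y(a).
\]
Let $Y_1,\dots,Y_n$ be the labels after $k$ steps, from top to bottom. If the letters are
replaced by independent fair bits, we obtain the geometric description of the inverse GSR
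shuffle from~\cite{BaDi}. We write $\PP^*$ for this law. Under $\PP^*$, the keys at any given
time are independent and uniform.

Put $\ell=\log_2n$. Up to and including Proposition~\ref{upper}, we assume that $n$ is large,
$k\leq2\ell$, and
\begin{equation}\label{near}
  |p-\tfrac12|\leq\ell/\sqrt n .
\end{equation}
An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(n^{-K})$
for every $K$. By Hoeffding's inequality, w.o.p.\ we have in every step
\begin{equation}\label{typ}
  \begin{gathered}
  R_t\leq\ell^2\sqrt n,\ \text{ and any $s\geq\sqrt n/\ell^2$ consecutive coins, in deck order,}\\
  \text{contain between $0.4s$ and $0.6s$ ones.}
  \end{gathered}
\end{equation}
Couple each coin with a fair bit from which it differs with probability $|p-\frac12|$. Call a
card \emph{altered} if one of its letters differs from the corresponding fair bit.
By~\eqref{near} and~\eqref{typ}, w.o.p.\ at most $3\ell^3\sqrt n$ cards are altered. This is
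enough to transfer the classical lower bound.

\begin{proposition}\label{lower}
  Under~\eqref{near}, we have $d(k)\to1$ for $k=\lfloor\frac32\ell-4\log_2\ell\rfloor$.
\end{proposition}
\begin{proof}
  Let $D$ be the number of descents of $Y_1,\dots,Y_n$, and $D^*$ the same number for the
  coupled GSR deck. Removing a card lowers the number of descents by $0$ or $1$, and the
  unaltered cards have the same order in both decks. Hence $|D-D^*|\leq3\ell^3\sqrt n$ w.o.p.
  For the same reason, the bounded differences inequality~\cite{BoLuMa} shows that $D^*$
  fluctuates by $O(\sqrt n)$.

  In the GSR deck, the label of a card is the fractional part $\{2^kz_k\}$. If $g_i$ are the
  $n-1$ gaps between consecutive final keys, telescoping gives
  $D^*=\sum_i\{2^kg_i\}+O(1)$. The density $n(1-g)^{n-1}$ of $g_i$ has logarithmic derivative
  at most $-(n-1)$. Thus $\EE\{2^kg_i\}$ is at most the mean of the density proportional to
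  $e^{-su}$ on $[0,1]$, where $s=(n-1)2^{-k}$. This mean is $\frac12-(1+o(1))s/12$. Therefore
  $D\leq n/2-\ell^4\sqrt n/13$ with probability tending to one, whereas a uniform permutation
  has $n/2+O(\sqrt n)$ descents in probability.
\end{proof}

The upper bound depends on the probability $\gamma=\PP(c=0)$ that the lower half is used up
first, because the bottom card stays in place when $c=1$. Up to and including
Proposition~\ref{upper}, we also assume that
\begin{equation}\label{L}
  L:=\lceil\gamma^{-1}\log\ell\rceil=o(\ell).
\end{equation}
Let $A$ be a large fixed integer, and put
\begin{gather*}
  \Delta=AL,\qquad h=\lceil\ell/2\rceil+\Delta,\qquad k=h+\lceil\ell\rceil+\Delta,\\
  \rho=\ell^4/\sqrt n,\qquad R_0=\lceil\sqrt n/\ell^2\rceil,\qquad
  \eta=2^\Delta/\sqrt n,\qquad J=[0,1-\eta).
\end{gather*}
We write $X\lesssim X'$ if $X\leq2^{CL}X'$ for large $n$, with a constant $C$ that does not
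depend on $A$. Note that $\ell\lesssim1$ and $2^\Delta=n^{o(1)}$.

We first suppress short final runs. Call $(c_t)$ \emph{regular} if any $40L$ consecutive terms
contain at least $20\log\ell$ zeros. By Chernoff's bound, this fails with probability
$O(\ell^{-4})$. Let $\PP'$ be the probability law whose density with respect to $\PP$ is
proportional to
\[
  \mathbf 1\{(c_t)\text{ is regular}\}\prod_{t\leq k}\chi(R_t),\qquad
  \chi(R)=\min\Bigl(1,\frac R{2R_0}\Bigr)^{\ell^2}.
\]
Each value of $R$ has probability $O(n^{-1/2})$, by the usual bound for binomial probabilities.
Hence $\PP'$ is within $O(1/\ell)$ of $\PP$ in total variation, and $\PP'\leq2\PP$. Under
$\PP'$ the words are still independent of the labels, and w.o.p.\ all $R_t$ exceed $R_0$.

Steps $1,\dots,h$ are called \emph{early}, and the others \emph{late}. Two cards are
\emph{partners} if they have the same late letters. A card is \emph{low} in step $t$ if
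$z_{t-1}>1-\rho$. Now fix a card $a$. For each early $t$, we \emph{hide} the letter $b_t(a')$
of every card $a'\neq a$ with $a'\equiv t\pmod h$ that has no partner and is never low,
whichever value is substituted for $b_t(a')$. The hidden letters will absorb the constraint
that each word contains exactly $m$ ones. Let $\cO$ consist of the labels and unhidden letters
of all cards other than $a$, together with the late letters of $a$. Changing the hidden
letters, or the label and early letters of $a$, does not change which letters are hidden.

The following quantities are determined by $\cO$. Let $u_t$ be the word formed, in deck order,
by the letters in step $t$ of the low cards other than $a$. Let $c_t'$ be its last letter and
$R_t'$ the length of its final run. For early $t$, let $r_t$ be the number of hidden letters in
step $t$, and $v_t$ the number of ones among these letters and $b_t(a)$; it is determined by
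$\cO$ because the word has $m$ ones. We call $\cO$ \emph{good} if
\begin{itemize}
  \item[(a)] each $u_t$ contains both letters and has length at most $2n\rho$, each
    $R_t'$ is at least $R_0$, and $(c_t')$ is regular;
  \item[(b)] if $c_t'=0$ and $s\geq R_0$, then at most $2s/3$ of the last $s$ letters of $u_t$
    are ones;
  \item[(c)] $r_t\geq n/(4h)$ and $|v_t-r_t/2|\leq\ell^4\sqrt n$ for all early $t$.
\end{itemize}
For good $\cO$, let $\tau_t>1-\rho$ be the key $z_{t-1}$ of the card that precedes the final
run of $u_t$. Consider any \emph{trajectory} of $a$, that is, a starting key and letters for
some consecutive steps. If $z_{t-1}>\tau_t$, we call step $t$ \emph{forced} when $b_t=c_t'$,
and \emph{exceptional} when $b_t\neq c_t'$. Such steps are low. The trajectory is
\emph{admissible} if, in each exceptional step, at least $R_0$ other cards have larger keys.
Let $\cG$ be the event that, for every card $a$, the data $\cO$ are good and the actual
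trajectory is admissible.

\begin{proposition}\label{good}
  {\rm(i)} Under $\PP'$, the event $\cG$ holds w.o.p.

  {\rm(ii)} If $\cO$ is good, then the low steps of any admissible trajectory are covered by
  seven intervals of length $40L$.

  {\rm(iii)} If an event $\mathcal F$ is determined by the labels and letters of at most three
  given cards, then $\PP'(\mathcal F\cap\cG)\lesssim\PP^*(\mathcal F)$. If $\mathcal F$
  involves only their late letters, and $\mathcal X$ is determined by the labels and the early
  steps, then $\PP'(\mathcal X\cap\mathcal F\cap\cG)\lesssim\PP(\mathcal X)\PP^*(\mathcal F)$.
\end{proposition}
\begin{proof}
  (i) Since only $o(n\rho)$ cards are altered, w.o.p.\ each step has between $n\rho/2$ and
  $2n\rho$ low cards. Together with~\eqref{typ} and $R_t>R_0$, this gives (a) and (b), with
  $c_t'=c_t$. In an exceptional step, the other cards below $a$ form the final run, so the
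  trajectory is admissible.

  For (c), first use the fair bits. A card $a'\equiv t$ qualifies for hiding with probability
  $1-o(1)$. Changing one card changes the status of at most three, so $r_t\geq n/(2h)$ w.o.p.\
  by the bounded differences inequality. Given which letters are hidden, these are independent
  fair bits, so w.o.p.\ their sum is within $\ell\sqrt n$ of $r_t/2$. Passing to the true
  letters changes both counts by $O(\ell^3\sqrt n)$.

  (ii) Suppose that the trajectory is low in some step and receives ones in this and the next
  $40L-1$ steps. It remains low. Let $s$ be the number of other cards below it. Initially
  $s\leq2n\rho$, and each step replaces $s$ by the number of ones among the last $s$ letters
  of $u_t$. If $c_t'=0$, then $s\geq R_0$ before the step, by (a) or by admissibility, and so
  $s$ shrinks by a factor $2/3$. There are at least $20\log\ell$ such steps, which is
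  impossible, because $3n\rho(2/3)^{20\log\ell}<R_0$. So a zero occurs within $40L$ steps.
  After that, the key is below $\frac12$ and is not low for at least $\ell/3$ steps. It
  remains to recall that $k\leq2\ell$.

  (iii) On $\cG$, the letters of a card differ from its coins only in low steps. By (ii), the
  letters of the given cards thus arise from their coins by flipping one of $\lesssim1$
  deterministic patterns. Sum over these patterns. Then use that $\PP'\leq2\PP$, that $3k$
  coins have density at most $2$ with respect to fair bits, and that the late coins are
  independent of the labels and the early steps.
\end{proof}

Next we show that a card forgets its label almost as fast as under the GSR shuffle. Fix good
data $\cO$, and let $\zeta_1,\dots,\zeta_h$ be independent fair bits. Starting from $z_0=y$,
put $b_t=c_t'$ if $z_{t-1}>\tau_t$, and $b_t=\zeta_t$ otherwise. This trajectory is
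admissible. Denote its key at time $h$ by $\hat z(y)$.

\begin{proposition}\label{forget}
  {\rm(i)} For all $y,y'\in[0,1)$ and every interval $H$, the probability that exactly one of
  $\hat z(y)$ and $\hat z(y')$ lies in $H$ is $\lesssim2^{-h}$.

  {\rm(ii)} For $y\in J$, the proportion of strings $b\in\{0,1\}^h$ for which the trajectory
  with $z_0=y$ and letters $b$ has a low step is $\lesssim2^{-\Delta}$.

  {\rm(iii)} For an interval $I\subset[0,1)$, put $\nu(I)=\int_0^1\PP(\hat z(y)\in I)\,dy$.
  Then $\nu(I)\geq|I|/2$ if $|I|\geq2h\rho$ or if $I$ has left endpoint $0$.
\end{proposition}
\begin{proof}
  (i) We may assume that $H$ is a half-line. Call its endpoint $\tau_{h+1}$, for this proof
  only. Let $b,b'$ be the letters of the two trajectories, and $S$ the set of steps in which
  at least one of them is low. By Proposition~\ref{good}(ii), there are $\lesssim1$
  possibilities for $S$ and for the values of $\zeta,b,b'$ on $S$. It suffices to show that,
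  on the event in question, these data determine $\zeta$.

  Outside $S$ we have $b_t=b_t'=\zeta_t$. Let $t_1<\dots<t_j$ be the steps with
  $b_t\neq b_t'$, and put $t_0=0$, $t_{j+1}=h+1$. For $1\leq i\leq j+1$, the point
  $\tau_{t_i}$ lies between the two keys at time $t_i-1$. For $i\leq j$ this holds because
  exactly one of the two steps is forced, and for $i=j+1$ it holds by assumption. Both keys
  have the leading binary digits $b_{t_i-1},\dots,b_{t_{i-1}+1}$. These are therefore the
  leading digits of $\tau_{t_i}$, which determines $\zeta$ outside $S$.

  (ii) Since $1-z_{t-1}\geq2^{1-t}\eta$, step $t$ can be low only if $2^{t-1}>\eta/\rho$. Of
  the $2^{t-1}$ equally spaced values of $z_{t-1}$, at most $2^{t-1}\rho+1$ are low. The
  proportion is thus at most $h\rho+2\rho/\eta\lesssim2^{-\Delta}$.

  (iii) Let $y$ be uniform, and consider the trajectory with letters $\zeta$. Its keys are
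  uniform, and it ends at $\hat z(y)$ unless it has a low step. Hence
  $\nu(I)\geq|I|-h\rho$. Now let $I$ have endpoints $0$ and $x<2h\rho$. The event
  $\{z_h<x,\ y<\frac12\}$ has probability at least $x/2$, because $y=\{2^hz_h\}$. On this
  event only the first $o(\ell)$ letters can be ones, so that no step is low.
\end{proof}

We come to the main estimate. For a nonnegative function $\varphi$, put
\[
  V(\varphi)=\min_{s}\int_J(\sqrt\varphi-s)^2
  =\int_J\varphi-\frac1{|J|}\Bigl(\int_J\sqrt\varphi\Bigr)^2 .
\]
This functional is positively homogeneous and, by the reverse Minkowski inequality, convex.
Let $f$ be the density of $(Y_1,\dots,Y_n)$ under $\PP'$, and write $f(\cdot,y_{-i})$ for $f$
as a function of its $i$-th argument.

\begin{proposition}\label{energy}
  We have $\displaystyle\mathcal E:=\sum_{i=1}^n\int V\bigl(f(\cdot,y_{-i})\bigr)\,dy_{-i}
  \lesssim2^{-\Delta}$.
\end{proposition}
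\begin{proof}
  Fix a card $a$, and let $\mathcal A$ be the event that $\cO$ is good and the trajectory of
  $a$ is admissible. We begin by computing the conditional law of $a$ on $\mathcal A$.
  By~\eqref{law}, the joint density of all labels and letters is proportional to
  $\prod_tW(R_t,c_t)$, where $W(R,c)=p_c^{-R}\chi(R)$, provided that every word has $m$ ones
  and $(c_t)$ is regular. Cards with a hidden letter are never low, so they do not influence
  $R_t$ and $c_t$. On $\mathcal A$ we have $c_t=c_t'$. Moreover, $R_t$ equals $R_t'+1$ in a
  forced step, the number of cards below $a$ in an exceptional step, and $R_t'$ otherwise.

  Let $\kappa_t=W(R_t,c_t)/W(R_t',c_t)$, and put $\kappa_t=0$ for a step that violates
  admissibility. This is a function of $z_{t-1}$ and $b_t$, and it equals $1$ for
  $z_{t-1}<\tau_t$. In a forced step it equals $2+O(\rho)$. In an exceptional step it lies in
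  $[0,1]$ and is nonincreasing in $z_{t-1}$, since $W$ increases with $R$. Summing over the
  hidden letters produces, up to a constant, the factor
  \[
    \sigma(b)=\prod_{t\leq h}\binom{r_t}{v_t-b_t}\Big/\binom{r_t}{v_t}=1+O(\ell^2\rho),
  \]
  where we have used (c). The late letters of $a$ are part of $\cO$, so its late keys are
  increasing functions of $z_h$. The product of the late $\kappa_t$ is therefore
  $g_+(z_h)g_-(z_h)$, where $g_+\geq1$ is nondecreasing and collects the steps with $b_t=c_t$,
  and $g_-\leq1$ is nonincreasing and collects the others.

  Let $U$ be an independent uniform variable on $(0,1)$. Let $\mathcal D$ consist of $\cO$,
  the rank of $a$ among its partners, and $\Lambda=Ug_-(z_h(a))$. Given $\mathcal D$ and
  $\mathcal A$, the density of the label and early letters of $a$ is proportional to
  \begin{equation}\label{dens}
    2^{-h}\sigma(b)\,G(z_h)\prod_{t\leq h}\kappa_t,\qquad G=g_+\mathbf 1_I .
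  \end{equation}
  Here $I$ is the interval of keys $z_h$ that have the given rank and satisfy
  $g_-(z_h)>\Lambda$. By Proposition~\ref{good}(ii), we have $1\leq G\lesssim1$ on $I$.

  Let $\psi$ be the resulting conditional density of $y(a)$. Since cards with a hidden letter
  have no partners, $\mathcal D$ determines the final order of all cards, as well as all
  labels but that of $a$. Decompose $f$ according to the card that ends in position $i$, and
  use the homogeneity and convexity of $V$ and the bound $V(\varphi)\leq\int\varphi$. This gives
  \[
    \mathcal E\leq\sum_a\Bigl(\EE'[V(\psi);\mathcal A]+\PP'(\mathcal A^c)\Bigr).
  \]
  By Proposition~\ref{good}(i), and because $V(\psi)\leq1$, it suffices to show that
  $\EE'[V(\psi);\cG]\lesssim2^{-\Delta}/n$.

  Write $\psi=(\varphi+\varphi_1)/Z$, where $\varphi(y)$ is the sum of~\eqref{dens} over the
  strings $b$ without an exceptional step, $\varphi_1(y)$ is the sum over the others, and $Z$
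  normalizes. Then
  \[
    \varphi(y)=\EE\bigl[G(\hat z(y))\,\theta(y)\bigr],\qquad
    \theta(y)=\sigma(b)\prod_{t\leq h\text{ forced}}\frac{\kappa_t}2=1+O(\ell^2\rho),
  \]
  where the expectation is over $\zeta$. If neither of the trajectories from $y$ and $y'$ has a
  low step, then $\theta(y)=\theta(y')=\sigma(\zeta)$. The sets $\{G>s\}$ are intervals. With
  $\delta=2^{-\Delta}/\sqrt n$, Proposition~\ref{forget}(i) and (ii) therefore yield, for
  $y,y'\in J$,
  \[
    |\varphi(y)-\varphi(y')|\lesssim2^{-h}+\ell^2\rho\,2^{-\Delta}\lesssim\delta,\qquad
    \varphi(y)\geq\tfrac12\nu(I)-2^{O(L)}\delta .
  \]
  They also give $\varphi_1(y)\lesssim2^{-\Delta}$ on $J$, since $\prod\kappa_t\lesssim1$ by
  Proposition~\ref{good}(ii). Now
  \[
    V(\varphi+\varphi_1)\leq2V(\varphi)+2\int_J\bigl(\sqrt{\varphi+\varphi_1}-\sqrt\varphi\bigr)^2
    \leq2V(\varphi)+2\int_J\varphi_1\min\Bigl(1,\frac{\varphi_1}\varphi\Bigr).
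  \]
  With $\lambda=\inf_J\varphi$, we have $V(\varphi)\lesssim\delta^2/\lambda$ and
  $Z\geq\lambda/2$. Let $\mathcal X$ be the event that $a$ immediately precedes the final run
  in some early step. On $\mathcal A$, this means that $a$ has an early exceptional step. We obtain
  \begin{equation}\label{V}
    V(\psi)\lesssim\min\Bigl(1,\frac\delta{\nu(I)}\Bigr)^2
    +\PP'(\mathcal X\mid\mathcal D,\mathcal A)\min\Bigl(1,\frac{2^{-\Delta}}{\nu(I)}\Bigr).
  \end{equation}

  It remains to see that $I$ is rarely short. Suppose that $|I|<x\leq\frac12$. The left
  endpoint of $I$ is $0$ or the key of a partner, so one of the following holds:
  \begin{itemize}
    \item[(L1)] $z_h(a)<x$;
    \item[(L2)] a partner $a'$ satisfies $0<z_h(a)-z_h(a')<x$.
  \end{itemize}
  The right endpoint is the key of a partner, or $1$, or a point beyond which $g_-<1$. In the
  last case, the trajectory with the late letters of $a$ that starts just beyond this point has
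  a low step. So one of the following holds as well:
  \begin{itemize}
    \item[(R1)] a partner $a''$ satisfies $0<z_h(a'')-z_h(a)<x$;
    \item[(R2)] $z_{t-1}(a)>1-\rho-x$ for some late $t$.
  \end{itemize}
  Under $\PP^*$, given the label and letters of $a$, a given other card witnesses (L2), or
  (R1), with probability at most $2^{h-k}x\leq2^{-\Delta}x/n$, and different cards do so
  independently. The event (R2) has $\PP^*$-probability at most $2k(\rho+x)$, also when
  conditioned on (L1). Summing over $a'$ and $a''$, we get from Proposition~\ref{good}(iii)
  \begin{align*}
    \PP'(|I|<x,\ \cG)&\lesssim x(x+\rho),\\
    \PP'(|I|<x,\ \inf I>0,\ \cG)&\lesssim2^{-\Delta}x(x+\rho).
  \end{align*}
  By Proposition~\ref{forget}(iii) and the second bound with $x=2h\rho$, we have
  $\nu(I)\geq|I|/2$ on $\cG$, except with probability $\lesssim2^{-\Delta}/n$. Splitting the
  range of $|I|$ dyadically, we find that the first term in~\eqref{V} has expectation
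  \[
    \lesssim\frac{2^{-\Delta}}n+\sum_{x=2^j\delta\leq1,\ j\geq0}x(x+\rho)\frac{\delta^2}{x^2}
    \lesssim\frac{2^{-\Delta}}n+\delta^2+\rho\delta\lesssim\frac{2^{-\Delta}}n .
  \]

  As for the second term, $\PP(\mathcal X)\leq h/n$ by symmetry. The event $|I|\geq\frac14$
  thus contributes $\lesssim2^{-\Delta}/n$. If $|I|<\frac14$, then $a$ has a partner, or else
  a trajectory with the late letters of $a$ leads from a key below $\frac12$ to a low step. In
  the latter case these letters contain $\lfloor\ell/3\rfloor$ consecutive ones. By the second
  part of Proposition~\ref{good}(iii),
  \[
    \PP'(\mathcal X,\ |I|<\tfrac14,\ \cG)\lesssim\frac hn\bigl(n2^{h-k}+k2^{-\ell/3}\bigr)
    \lesssim\frac{2^{-\Delta}}n . \qedhere
  \]
\end{proof}

This controls the cards with labels in $J$. The others start at the very bottom of the deck,
and $O(L)$ further shuffles take care of them.

\begin{proposition}\label{upper}
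  Under~\eqref{near} and~\eqref{L}, we have $d(\lceil\frac32\ell+CL\rceil)\to0$ for an absolute
  constant $C$.
\end{proposition}
\begin{proof}
  Choose $A$ so large that $\mathcal E\leq\ell^{-2}$. Let $F$ be obtained by averaging
  $\sqrt f$ over those coordinates that lie in $J$, the others being fixed. The Efron--Stein
  inequality~\cite[Theorem~3.1]{BoLuMa} says that the variance of a function of independent
  variables is at most the sum of its expected conditional variances in the single variables.
  It gives $\|\sqrt f-F\|_2^2\leq\mathcal E$, whence $\|f-F^2\|_1\leq2/\ell$.

  W.o.p.\ at most $N=\lceil2\eta n\rceil$ labels lie outside $J$, and on this set $F$ is
  invariant under permuting the $n-N$ smallest coordinates. Let $Q$ be the transition matrix of
  the inverse shuffle, and $B$ that of a uniform shuffle of the top $n-N$ cards. Since $\PP'$
  is close to $\PP$, we have shown that $\|BQ^k-Q^k\|=O(1/\ell)$, where the norm is the largest
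  total variation distance between corresponding rows. By induction,
  \[
    \|(BQ)^rBQ^k-Q^{k+r}\|=O(r/\ell),\qquad r\geq1 .
  \]
  Put $r_0=2\Delta+2+40L$ and $r=3(r_0+1)$. Then $r=o(\ell)$ and $k+r=\frac32\ell+O(L)$, so it
  suffices to prove that the rows of $(BQ)^rB$ are asymptotically uniform.

  With probability $1-o(1)$, the $r$ words satisfy~\eqref{typ} and $R_t\geq R_0$, and their
  last letters are regular. Fix such words. A card cannot stay in the bottom $N$ positions for
  $r_0$ steps. Indeed, $B$ does not move it, and it would have to receive only ones. Each of
  these replaces the number $s$ of cards below it by at most $0.6s+2\ell^2\sqrt n$. After
  $2\Delta+2$ steps we would have $s\leq2n\rho$, and the argument for
  Proposition~\ref{good}(ii) would produce a zero within $40L$ more steps.

  Take two decks that differ by a transposition, and apply the same permutations to both. As
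  soon as the two transposed cards are among the top $n-N$ when $B$ is applied, we can make the
  decks equal. If this never happens, then in each of three blocks of $r_0+1$ steps one of the
  two cards moves from the top $n-N$ positions to the bottom $N$. Given the past, such a move
  has probability at most $2N/(n-N)$ in each application of $BQ$. So the coupling fails with
  probability $O((rN/n)^3)=n^{-3/2+o(1)}$. Any two decks are connected by fewer than $n$
  transpositions, and the uniform law is stationary. This completes the proof.
\end{proof}

\begin{theorem}\label{main}
  Fix $0<\varepsilon<1$, and let $n\to\infty$ through even values.

  {\rm(i)} For $p=\frac12$, we have $\tm(\varepsilon)=\frac32\log_2n+O(\log\log n)$.

  {\rm(ii)} Let $p=\frac12+x\sqrt{(\log\log n)/n}$ with fixed real $x$. If $x<1/\sqrt2$, then
  $\tm(\varepsilon)\sim\frac32\log_2n$. If $x>1/\sqrt2$, then $\tm(\varepsilon)/\log n\to\infty$.
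\end{theorem}
\begin{proof}
  Note that $\gamma=\PP(\mathrm{Bin}(n-1,q)\geq m)$. For $x\leq0$ this is at least $\frac12$,
  so that $L=O(\log\log n)$. For $x>0$, the Berry--Esseen theorem gives
  $\gamma=(\log n)^{-2x^2+o(1)}$. Thus~\eqref{L} holds whenever $x<1/\sqrt2$, and
  Propositions~\ref{lower} and~\ref{upper} prove (i) and the first half of (ii). The bottom
  card does not move as long as $c_t=1$, and so, for all $p$ and $k$,
  \begin{equation}\label{stuck}
    d(k)\geq1-k\gamma-1/n .
  \end{equation}
  For $x>1/\sqrt2$ we have $\gamma\log n\to0$, which proves the last assertion.
\end{proof}

For fixed $p\neq\frac12$, the final run contains a positive fraction of the deck, and the
comparison with fair bits is no longer available. We now use path coupling~\cite{BuDy} instead.

\begin{theorem}\label{biased}
  Let $p$ be fixed and $n=2m\to\infty$. If $p<\frac12$, then $\tm(\frac14)$ is of order
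  $\log n$. If $p>\frac12$, then $\tm(\frac14)=(4pq)^{-m}n^{O(1)}$. The implied constants
  depend on $p$.
\end{theorem}
\begin{proof}
  At most $2^{nk}$ orders can be reached in $k$ steps, so $\tm(\frac14)\geq(1-o(1))\log_2n$.
  For $p>\frac12$, Chernoff's bound $\gamma\leq(4pq)^m$ and~\eqref{stuck} give the other lower
  bound.

  Let $D_k(i,j)$ be the total variation distance after $k$ inverse shuffles of two decks that
  differ by transposing positions $i<j$. Put
  \[
    M_k=\max_{i,j}D_k(i,j),\qquad e_k(i)=D_k(i,i+1),\qquad S_k=\sum_ie_k(i).
  \]
  Then $M_k$ is nonincreasing, and the triangle inequality gives $d(k)\leq nM_k$ and
  $D_k(i,j)\leq2\sum_{i\leq s<j}e_k(s)$. Using the same words for both decks shows that
  $D_{k+u}(i,j)\leq\EE D_k(i',j')$, where $i',j'$ are the positions of the two cards after $u$
  steps.

  Adjacent cards can be coupled better. Put $T=n-R$. If $T>i+1$, then exchanging $w_i$ and
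  $w_{i+1}$ preserves~\eqref{law}. If these letters differ, using the exchanged word for the
  second deck makes the decks equal. If $T<i$, the two letters agree. Hence
  \begin{equation}\label{rec}
    e_{k+1}(i)\leq\sum_{i'}K(i,i')e_k(i')+\PP(T\in\{i,i+1\})M_k,
  \end{equation}
  where $K(i,i')$ is the probability that $w_i=w_{i+1}$ and position $i$ is sent to $i'$.

  Let $p<\frac12$, so that $\gamma\to1$. The sum of column $i'$ of $K$ is the probability that
  the cards in positions $i'$ and $i'+1$ lie in the same half and remain adjacent under a
  forward shuffle. For a pair in the lower half, this is at most $q+o(1)$. A pair in the upper
  half is either separated with conditional probability $q$ by the toss that follows its first
  card, or belongs to the final run, which lies in the lower half of the new deck. So the
  column sums of $K^2$ are at most $\lambda=(1+q)/2$ for large $n$. Summing~\eqref{rec} over
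  $i$ gives $S_{k+2}\leq\lambda S_k+4M_k$. With $C=4/(1-\lambda)$, we get for every
  sufficiently large even $u$
  \begin{equation}\label{S}
    S_{k+u}\leq\tfrac12S_k+CM_k .
  \end{equation}

  Put $\tau=1/(2q)$. By the law of large numbers, with probability $1-o(1)$ a card at position
  $xn$ that receives the letter $b$ moves to $\alpha_b(x)n+o(n)$, uniformly in $x$, where
  \[
    \alpha_0(x)=\max(px,\,x-\tfrac12),\quad 0\leq x\leq1,\qquad
    \alpha_1(x)=\tfrac12+qx,\quad 0\leq x<\tau .
  \]
  A coin showing $0$ then always yields the letter $0$, and a coin showing $1$ yields the letter
  $1$ if $x$ is bounded away from $\tau$ from below. Let $\Phi$ be the map of $[0,1)$ that equals
  $\alpha_0^{-1}$ on $[0,\frac12)$ and $\alpha_1^{-1}$ on $[\frac12,1)$. Its slope is at least
  $1/q$, except on an interval of slope one that is mapped into $[\frac12,1)$. The iterates of
  an open interval $H\subset(0,1)$ therefore grow until one of them contains $\frac12$, and
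  $\Phi(\frac12)=0$. So some composition of the maps $\alpha_b$ sends $0$, and by continuity a
  neighborhood of $0$, into $H$. Since $\alpha_0(x)\leq x/2$, we can precede it by any
  sufficiently large number of maps $\alpha_0$, and obtain a composition that sends all of
  $[0,1]$ into $H$.

  Do this for $\lceil8C\rceil$ disjoint intervals $H$, with compositions of a common length $u$
  for which~\eqref{S} holds. For large $n$ and each $H$, any two cards are both in $nH$ after
  $u$ steps with probability at least $\beta=p^{2u}/2$. One of these intervals satisfies
  $\sum_{s\in nH}e_k(s)\leq S_k/(8C)$, and so
  \[
    M_{k+u}\leq(1-\beta)M_k+\beta S_k/(4C).
  \]
  Together with~\eqref{S}, this shows that $\max(M_k,S_k/(3C))$ shrinks by a factor
  $\max(\frac56,1-\frac\beta4)$ every $u$ steps. Initially it is at most $n$, so
  $\tm(\frac14)=O(\log n)$.

  Finally, let $p>\frac12$. Every word has probability at least $(pq)^m$. Two given cards thus
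  both receive a zero with probability at least $\frac15\binom nm(pq)^m$. They are then in the
  upper half, where letters and coins agree. Let $u=\lceil\log(2n)/\log(1/p)\rceil$. With
  probability at least $p^{2u}/2$, both cards toss only zeros in the next $u$ steps, while every
  other card tosses a one. This brings them to the top two positions. There the coupling used
  for~\eqref{rec} makes the decks equal with probability $2pq$. Hence
  $M_{k+u+2}\leq(1-(4pq)^mn^{-C'})M_k$ for a constant $C'$, and the upper bound follows.
\end{proof}

\end{document}
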